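\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\I}{\mathcal I_0}
\newcommand{\F}{\mathcal F}
\newcommand{\Fup}{\mathcal F_{\uparrow}}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\RD}{\Theta^{\mathrm{RDID}}}
\newcommand{\OUT}{\Theta^{\mathrm{out}}}

\begin{document}

\title[From Means to Distributions]{From Means to Distributions: Sharp Robust Difference-in-Differences on Families of Outcome Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

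\begin{abstract}
Ban, K\'edagni, Chen and Denteh bound the average treatment effect on the treated (ATT) when parallel trends is replaced by bias set stability and no anticipation by bounded anticipation. Their bounds are sharp for an outcome with unrestricted support, measured on a single scale. This paper derives the sharp identified set for the whole counterfactual distribution, for any closed support and any convex cone of scales on which the two restrictions hold. Their bounds are the simplest case. When the restrictions hold on every increasing scale, the sharp bounds can be shorter than theirs by an arbitrarily large factor. Without anticipation, the sharp bounds solve explicit convex programs. With anticipation, they can be strictly tighter than the result of applying the earlier bounds to every scale, and computing them exactly is NP-hard. We give a confidence set that is valid in finite samples and shrinks to the sharp set, using a number of linear programs that does not grow with the number of baselines.
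\end{abstract}

\maketitle

{\footnotesize\textbf{Keywords}: Difference-in-differences; bias set stability; anticipation effects; functional form; partial identification}

\section{Introduction}

A difference-in-differences (DID) design identifies the average treatment effect on the treated (ATT) if the selection bias is constant over time and nobody responds to the policy before it starts. Ban, K\'edagni, Chen and Denteh (2022), henceforth BKCD, weaken both requirements. They let the post-treatment bias take any value in the range of the pre-treatment biases, which they call \textit{bias set stability}. They also let anticipation be as large as an exponentially discounted share of the ATT. Their main result (their Proposition 5.1, which contains their Proposition 3.1) is a sharp interval for the ATT under these two restrictions.

That interval uses only group means, so it leaves out two kinds of information. One is the support of the outcome. BKCD note that a known support can tighten their bounds, but do not derive the tighter ones. The other concerns functional form. A researcher who expects the gap between two groups to stay in its historical range may hold this view about earnings, about log earnings, and about the share of earners above a threshold. Roth and Sant'Anna (2023) determine what it means for exact parallel trends to hold on all such scales. We answer the corresponding question for the relaxed model and find all that it implies about the counterfactual distribution.

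The paper has four contributions. First, we obtain the sharp identified set for any closed support and any convex cone of scales (Proposition~\ref{p:main}). The restrictions allow the relevant baseline and the anticipation ratio to differ from one scale to the next. We show that two fixed mixtures of baselines must nevertheless bracket the bias on all scales at once. We also show that if the effect is positive on one scale and negative on another, anticipation must be an exact multiple of the effect. With a single scale we obtain closed-form sharp bounds for every support (Proposition~\ref{p:support}). These reduce to BKCD's interval when the support is the real line.

Second, we measure the gain when the restrictions hold on all increasing scales. We give a necessary and sufficient condition for a nonzero endpoint of BKCD's interval, attained at one baseline, to remain attainable (Proposition~\ref{p:compare}). In a class of common-factor designs, the sharp bounds remove the factor from the width, whereas BKCD's width includes the range of its effect on the gap (Proposition~\ref{p:factor}).

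These results belong to the literature that bounds violations of parallel trends by their pre-treatment counterparts (Manski and Pepper, 2018; Rambachan and Roth, 2023). Fenaroli (2026) gives sharp bounds that combine such restrictions with anticipation. Like BKCD, these papers work with means on a given scale. Scale-invariant DID models include those of Athey and Imbens (2006) and Ghanem, K\'edagni and Mourifi\'e (2023), which keep some latent feature exactly constant over time. The closest work on that side is Roth and Sant'Anna (2023). Their equality of changes in distribution functions is our case with one baseline and no anticipation. With more baselines it becomes a pair of inequalities, and Appendix~\ref{s:suff} gives a nonseparable model in which these hold with probability tending to one.

Third, we study computation and inference. Without anticipation, the bounds solve convex programs (Proposition~\ref{p:pt}). With anticipation, applying BKCD's theorem to each scale in turn is no longer sharp, and finding the sharp upper bound is NP-hard (Proposition~\ref{p:hard}). Exponential discounting still permits approximation by a number of linear programs that is free of the number of baselines. This gives a finite-sample confidence set (Proposition~\ref{p:inf}).

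Fourth, the characterization extends to staggered adoption, where BKCD relax only one assumption at a time. It also covers Fenaroli's combination of relative magnitudes with anticipation calibrated to the treatment effect (Proposition~\ref{p:ext}).

Since BKCD's interval is sharp in their model, any tightening must use more information. Proposition~\ref{p:support} uses only the support. The larger gains come from imposing their restrictions on more scales, which is a stronger assumption and one that the data can refute.

Section~\ref{s:set} sets out the model. Sections~\ref{s:pt}--\ref{s:joint} treat the two relaxations separately and then together. Section~\ref{s:inf} covers inference, Section~\ref{s:ext} multiple treatment periods, and Section~\ref{s:ill} two illustrations. Proofs are in Appendix~\ref{s:proofs}.

\section{Setting}\label{s:set}

\subsection{The baseline model}
We observe a binary group indicator $D$, with $0<\mathbb P(D=1)<1$, and outcomes
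\[
Y_t=Y_t(1)D+Y_t(0)(1-D),\qquad t\in\I\cup\{1\}.
\]
Treatment starts in period 1. The baseline set $\I\subseteq\{\dots,-1,0\}$ has $K$ elements, $1\le K<\infty$. Sums and extrema over $t$ run over $\I$, and $\Delta$ is the set of probability vectors on $\I$. All potential outcomes are integrable and take values in a known closed set $\Y\subseteq\mathbb R$. Let $\Pc$ be the set of laws on $\Y$ with finite mean.

Write $P_t^d$ for the observed law of $Y_t$ given $D=d$, and $Q_t$ for the unobserved law of $Y_t(0)$ given $D=1$. The treatment effect, the anticipation effects and the DID contrasts are the signed measures
\[
\tau=P_1^1-Q_1,\qquad A_t=P_t^1-Q_t,\qquad \delta_t=(P_1^1-P_1^0)-(P_t^1-P_t^0).
\]
For a signed measure $\mu$, put $\mu f=\int f\,d\mu$ and $\mu[y]=\mu((y,\infty))$. Let $\iota(y)=y$ and $\delta_w=\sum_tw_t\delta_t$. Then $ATT=\tau\iota$, and $d_t=\delta_t\iota$ is the DID estimand with baseline $t$.

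\subsection{Scales}
\begin{definition}
A \emph{scale} is a Borel function $f:\Y\to\mathbb R$ with $\sup_y|f(y)|/(1+|y|)<\infty$. A \emph{family of scales} is a convex cone $\F$ of scales that contains $\iota$. We write $\mu\preceq\nu$ if $\mu f\le\nu f$ for every $f\in\F$.
\end{definition}

\begin{example}
BKCD use $\F_1=\{\lambda\iota:\lambda\ge0\}$. Let $\Fup$ be the family of all nondecreasing scales. Between the two lie the concave nondecreasing scales and, if $\inf\Y>0$, the nonnegative combinations of $y$ and $\log y$.
\end{example}

We use two standard facts about a signed measure $\mu$ on $\Y$ with total mass zero and finite first absolute moment:
\begin{equation}\label{e:fosd}
\mu\iota=\int_{\mathbb R}\mu[y]\,dy,\qquad\quad
\mu f\ge0\ \ \forall f\in\Fup\iff\mu[y]\ge0\ \ \forall y.
\end{equation}
In particular, $\mu[\cdot]\ge0$ and $\mu\iota=0$ together imply $\mu=0$, by right-continuity.

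The selection bias on the scale $f$ is $SB_t(f)=(Q_t-P_t^0)f$. The definitions give
\begin{equation}\label{e:id}
SB_1(f)-SB_t(f)=(\delta_t+A_t-\tau)f .
\end{equation}

\section{Allowing for violations of parallel trends on a family of scales}\label{s:pt}

We first state BKCD's restriction on the bias for each scale in $\F$. We then solve the model without anticipation.

\begin{assumption}[Bias set stability on $\F$]\label{a:bss}
For every $f\in\F$,
\[
\min_tSB_t(f)\le SB_1(f)\le\max_tSB_t(f).
\]
\end{assumption}

\begin{lemma}\label{l:w}
Assumption~\ref{a:bss} holds if and only if there are $w^-,w^+\in\Delta$ such that
\begin{equation}\label{e:sand}
\sum_tw_t^-(\delta_t+A_t)\ \preceq\ \tau\ \preceq\ \sum_tw_t^+(\delta_t+A_t).
\end{equation}
\end{lemma}

The lemma is a theorem of the alternative, of the kind in Fan, Glicksberg and Hoffman (1957). Appendix~\ref{pf:w} proves it. Its use is that the weights do not depend on $f$.

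Let $\mathcal H=\{(P_1^1-\delta_w)[\cdot]:w\in\Delta\}$. These are the counterfactual survival functions predicted by mixtures of baselines, and they need not be monotone. Call $(H,G)\in\mathcal H^2$ an \emph{ordered pair} if $H(z)\le G(y)$ whenever $y\le z$. Define
\[
\overline H(y)=\sup_{z\ge y}H(z),\qquad \underline G(y)=\inf_{z\le y}G(z).
\]
Manski and Pepper (2000) use envelopes of this type for monotone instruments.

\begin{proposition}\label{p:pt}
Impose Assumption~\ref{a:bss} with $\F=\Fup$, and $A_t=0$ for all $t\in\I$. The identified set for $Q_1$ consists of the $Q\in\Pc$ that satisfy $\overline H\le Q[\cdot]\le\underline G$ for some ordered pair. Both envelopes of each ordered pair are survival functions of laws in this set. If there is no ordered pair, the model is refuted. Otherwise the identified set for the ATT is
\begin{equation}\label{e:env}
\left[\ \min_{(H,G)}\int\big(P_1^1[y]-\underline G(y)\big)dy,\ \ \max_{(H,G)}\int\big(P_1^1[y]-\overline H(y)\big)dy\ \right],
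\end{equation}
where both extrema are over ordered pairs.
\end{proposition}

Appendix~\ref{pf:pt} gives the proof. Each endpoint is a convex program in $2K$ weights, and can be written as a linear program if $\Y$ is finite.

\begin{remark}
Because the envelopes are attained, optimizing their quantiles over ordered pairs gives sharp bounds on quantile treatment effects on the treated. If $K=1$, the proposition says that $Q_1=P_1^0+P_t^1-P_t^0$, and that this measure must be nonnegative. These are the characterization and testable implication of Roth and Sant'Anna (2023).
\end{remark}

\section{Allowing for anticipation effects on a family of scales}\label{s:ae}

Fix $c\in[0,1)$ and let $c_t=c^{|t|+1}$.

\begin{assumption}[Bounded anticipation on $\F$]\label{a:ae}
$|A_tf|\le c_t|\tau f|$ for all $f\in\F$ and $t\in\I$.
\end{assumption}

\begin{lemma}\label{l:k}
Assumption~\ref{a:ae} holds if and only if at least one of the following does.
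\begin{enumerate}[(a)]
\item For some $\sigma\in\{-1,1\}$, $\sigma\tau\succeq0$ and $-c_t\sigma\tau\preceq A_t\preceq c_t\sigma\tau$ for all $t$.
\item There are $k_t\in[-c_t,c_t]$ with $A_tf=k_t\,\tau f$ for all $t$ and all $f\in\F$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{pf:k}. If $\tau f$ takes both signs on $\F$, only (b) is possible.

\begin{remark}
Let $\F=\Fup$ and suppose the survival functions of $P_1^1$ and $Q_1$ cross. Then $Q_t=P_t^1-k_t\tau$, and this must be a probability law. Hence $k_t\le P_t^1(B)/\tau(B)$ for every Borel set $B$ with $\tau(B)>0$. If treatment moves units to outcomes that were rare beforehand, the data themselves leave little room for an early response in the same direction.
\end{remark}

\section{Relaxing both assumptions}\label{s:joint}

\subsection{The sharp set under the joint relaxation}
Let $\Qc(\F)$ be the set of laws $Q_1$ generated by distributions of potential outcomes that reproduce the observed data and satisfy Assumptions~\ref{a:bss} and~\ref{a:ae}. The identified set for the ATT is
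\[
\Theta(\F)=\{(P_1^1-Q)\iota:Q\in\Qc(\F)\}.
\]

\begin{proposition}\label{p:main}
Let $\Y$ be any closed set and $\F$ any family of scales. A law $Q_1\in\Pc$ belongs to $\Qc(\F)$ if and only if there are $w^-,w^+\in\Delta$ and laws $Q_t\in\Pc$, $t\in\I$, that satisfy \eqref{e:sand} and either (a) or (b) of Lemma~\ref{l:k}. Given $(w^-,w^+,\sigma)$ or $(w^-,w^+,k)$, these constraints are linear in the unknown laws.

For $\F=\Fup$, the order $\preceq$ is the pointwise order of survival functions, and case (b) reduces to
\begin{equation}\label{e:cross}
\frac{\delta_{w^-}[y]}{1-w^-\!\cdot k}\le\tau[y]\le\frac{\delta_{w^+}[y]}{1-w^+\!\cdot k}\quad\forall y,
\qquad P_t^1-k_t\tau\ge0\quad\forall t\in\I .
\end{equation}
The set $\Theta(\Fup)$ is compact.
\end{proposition}

Appendix~\ref{pf:main} proves validity and sharpness. Here and below, $\mu\ge0$ means that $\mu$ is a nonnegative measure.

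To compare with BKCD, let $\ell_t(x)$ and $u_t(x)$ be the smaller and the larger of $x/(1+c_t)$ and $x/(1-c_t)$. These are the inverses of the strictly increasing maps $\theta\mapsto\theta+c_t|\theta|$ and $\theta\mapsto\theta-c_t|\theta|$, respectively. Their interval for the outcome $f(Y)$ is
\[
\RD(f)=\big[\min_t\ell_t(\delta_tf),\ \max_tu_t(\delta_tf)\big],\qquad \RD=\RD(\iota).
\]
By \eqref{e:id}, the two assumptions give some $t$ with $\tau f\le\delta_tf+c_t|\tau f|$ and some $t$ with $\tau f\ge\delta_tf-c_t|\tau f|$. Therefore
\begin{equation}\label{e:each}
\tau f\in\RD(f)\qquad\text{for all }f\in\F.
\end{equation}

The next result uses BKCD's assumptions and the support alone. Let $m_t=P_t^1\iota$, $\underline y=\inf\Y$ and $\bar y=\sup\Y$. The last two may be infinite.

\begin{proposition}\label{p:support}
The set $\Theta(\F_1)$ is the intersection of $[m_1-\bar y,\ m_1-\underline y]$ with
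\[
\Big[\min_t\max\{\ell_t(d_t),\,d_t+m_t-\bar y\},\ \ \max_t\min\{u_t(d_t),\,d_t+m_t-\underline y\}\Big].
\]
In particular, $\Theta(\F_1)=\RD$ when $\Y=\mathbb R$.
\end{proposition}

See Appendix~\ref{pf:support} for the proof.

\begin{remark}
This can be tighter than truncating $\RD$ to the logically possible effects. Take a binary outcome, $\I=\{0\}$ and $c=1/2$. Let both groups start with mean $0.05$, and let the treated and control means rise to $0.5$ and $0.3$. Then $\RD=[2/15,\,2/5]$, which truncation leaves unchanged, while $\Theta(\F_1)=[2/15,\,1/4]$.
\end{remark}

\subsection{Comparison with the bounds based on means}
Let $\OUT$ be the set of values $\tau\iota$ over all $Q_1\in\Pc$ that satisfy \eqref{e:each} with $\F=\Fup$. It is what BKCD's theorem delivers when it is applied to every increasing scale and the conclusions are combined.

\begin{proposition}\label{p:compare}
\leavevmode
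\begin{enumerate}[(i)]
\item $\Theta(\Fup)\subseteq\OUT\subseteq\RD$, and the first inclusion is an equality if $c=0$. The set $\OUT$ is given by \eqref{e:env}, with the $2K$ measures $\delta_t/(1\pm c_t)$ in place of the $\delta_t$. It is empty if there is then no ordered pair.
\item Let $\theta^*\ne0$ be an endpoint of $\RD$ whose defining extremum is attained at only one baseline $s$. Write $\theta^*=d_s/(1-k^*)$ with $k^*\in\{-c_s,c_s\}$, and let $\tau^*=\delta_s/(1-k^*)$. Then
\[
\theta^*\in\Theta(\Fup)\iff P_1^1-\tau^*\ge0\ \text{ and }\ P_s^1-k^*\tau^*\ge0 .
\]
If either condition fails, $\Theta(\Fup)$ excludes a neighborhood of $\theta^*$.
\end{enumerate}
\end{proposition}

Appendix~\ref{pf:compare} contains the proof.

\begin{remark}
We have $(1-k^*)(P_1^1-\tau^*)=P_1^0+P_s^1-P_s^0-k^*P_1^1$. Suppose these four laws are normal with a common variance, and $P_s^0$ has the strictly smallest or strictly largest mean. Its density then dominates in one tail, so the endpoint is excluded.
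\end{remark}

When $c>0$, the set $\OUT$ lets each scale have its own account of anticipation. The sharp set requires one collection of laws $Q_t$ to serve all scales. The difference cannot be ignored.

\begin{proposition}\label{p:hard}
Fix any $c\in(0,1)$.
\begin{enumerate}[(i)]
\item There are data with three baselines and ten outcome values for which $\Theta(\Fup)\neq\varnothing$ and $\max\Theta(\Fup)<\max\OUT$.
\item Let $c$ be rational, and take as input $\I=\{1-K,\dots,0\}$, a finite set $\Y$ of integers and rational observed laws. Deciding whether $\max\Theta(\Fup)$ equals a given rational number is NP-hard, even among inputs with $\Theta(\Fup)\ne\varnothing$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{pf:hard}. Unless $\mathrm P=\mathrm{NP}$, no formula computable in polynomial time can replace the search over weights in Proposition~\ref{p:main}. The difficulty is akin to that of linear systems with interval coefficients (Poljak and Rohn, 1993).

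\section{Estimation and inference}\label{s:inf}

Let $\F=\Fup$ and let $\Y$ be compact. Suppose that, given the treatment indicators, each of the $2(K+1)$ group-period cells contains at least $n$ independent draws from $P_t^d$. Dependence across cells is unrestricted, so panels are allowed. Hats denote empirical measures. For $\alpha\in(0,1)$, put
\[
\eta=\sqrt{\frac{\log(4(K+1)/\alpha)}{2n}},\qquad \rho=\sum_t\sqrt{c_t}\le\frac{\sqrt c}{1-\sqrt c}.
\]

The only nonlinear terms in Proposition~\ref{p:main} are $w_t^\pm A_t$ and $k_t\tau$. Their survival functions are bounded by $c_t$ in absolute value, so only recent baselines need a fine grid. Define
\[
\mathcal V=\{v\in[0,1]^{\I}:\sqrt{c_t}\,v_t\in\eta\mathbb Z\ \ \forall t\},\qquad
\mathcal K=\{k\in(\eta\mathbb Z)^{\I}:|k_t|\le c_t\ \ \forall t\},
\]
with $\mathcal V=\{0\}$ if $c=0$. Let $\mathcal Z$ consist of the sample values together with $\underline y$ and $\bar y$.

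Fix $v^-,v^+\in\mathcal V$ and a label, which is either a sign $\sigma$ or a vector $k\in\mathcal K$. The unknowns are $w^\pm\in\Delta$ and laws $\widetilde P_t,Q_t$ on $\mathcal Z$, for $t\in\I\cup\{1\}$. Write $\tilde\tau=\widetilde P_1-Q_1$ and $\widetilde A_t=\widetilde P_t-Q_t$. For all $y\in\mathcal Z$ and all applicable $t$, require
\begin{equation}\label{e:lp}
\begin{gathered}
\big|(\widetilde P_t-\widehat P_t^1)[y]\big|\le\eta,\qquad \sqrt{c_t}\,|w_t^\pm-v_t^\pm|\le\eta,\qquad |\widetilde A_t[y]|\le c_t,\\
\tilde\tau[y]\ge\sum_t\big(w_t^-\hat\delta_t+v_t^-\widetilde A_t\big)[y]-(4+\rho)\eta,\\
\tilde\tau[y]\le\sum_t\big(w_t^+\hat\delta_t+v_t^+\widetilde A_t\big)[y]+(4+\rho)\eta,\\
|\widetilde A_t[y]|\le c_t\sigma\tilde\tau[y]\ \text{ (label $\sigma$)},\qquad
\big|(\widetilde A_t-k_t\tilde\tau)[y]\big|\le\eta\ \text{ (label $k$)}.
\end{gathered}
\end{equation}
This is a polytope, so the range of $\tilde\tau\iota$ on it is found by two linear programs. Let $\widehat C$ be the union of these ranges over all $v^-,v^+$ and labels.

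\begin{proposition}\label{p:inf}
\leavevmode
\begin{enumerate}[(i)]
\item For every $n$, every $K$ and all observed laws, $\mathbb P\{\Theta(\Fup)\subseteq\widehat C\}\ge1-\alpha$.
\item If $c=0$, there is a single polytope. If $c>0$ and $\eta<1$, there are at most $3(3/\eta)^{5L}$, where $L=\log(1/\eta)/\log(1/c)$, whatever the value of $K$.
\item Fix $K$, $\alpha$ and the observed laws, and let $n\to\infty$. For every $\gamma>0$, with probability tending to one, each point of $\widehat C$ is within $\gamma$ of a point of $\Theta(\Fup)$. In particular, if the model is refuted, $\widehat C$ is empty with probability tending to one.
\item If in addition $c=0$, $\Y$ is finite and $\Theta(\Fup)\ne\varnothing$, the largest distance from a point of $\widehat C$ to $\Theta(\Fup)$ is $O_P(n^{-1/2})$.
\end{enumerate}
\end{proposition}

Appendix~\ref{pf:inf} gives the proof. The count in (ii) is quasi-polynomial in $n$, and it is large unless $c$ is small. We claim no convergence rate outside case (iv).

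\section{Extension to multiple treatment periods}\label{s:ext}

Consider a cohort first treated at date $g$, with the never treated as controls and a finite baseline set $\I$ of earlier dates. For $s=g,\dots,T$, define $\tau_s$ and $\delta_{s,t}$ as in Section~\ref{s:set}, with $s$ in place of period 1. Let $W_s\subset\mathbb R^{\I}$ be a nonempty compact convex set of vectors whose entries sum to one. Let $J_t=[\underline k_t,\bar k_t]$. For all $f\in\F$, $s\ge g$ and $t\in\I$, impose
\begin{equation}\label{e:gen}
SB_s(f)\in\Big\{\sum_tw_tSB_t(f):w\in W_s\Big\},\qquad A_tf\in\{k\,\tau_gf:k\in J_t\}.
\end{equation}

\begin{proposition}\label{p:ext}
Laws $Q_g,\dots,Q_T\in\Pc$ are jointly compatible with the data and \eqref{e:gen} if and only if there are $Q_t\in\Pc$, $t\in\I$, and $w_s^\pm\in W_s$ such that
\[
\sum_tw_{s,t}^-(\delta_{s,t}+A_t)\preceq\tau_s\preceq\sum_tw_{s,t}^+(\delta_{s,t}+A_t)\qquad(s=g,\dots,T)
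\]
and one of the following holds.
\begin{enumerate}
\item[(a$'$)] For some sign $\sigma$, $\sigma\tau_g\succeq0$ and $\underline k_t\sigma\tau_g\preceq\sigma A_t\preceq\bar k_t\sigma\tau_g$ for all $t$.
\item[(b$'$)] There are $k_t\in J_t$ with $A_tf=k_t\,\tau_gf$ for all $t$ and all $f\in\F$.
\end{enumerate}
With several cohorts, the joint identified set is the product of the cohort-specific sets.
\end{proposition}

The proof is in Appendix~\ref{pf:ext}. Taking $W_s=\Delta$ and $J_t=[-c^{g-t},c^{g-t}]$ imposes both of BKCD's relaxations in a staggered design. With one post-treatment period and consecutive baselines, let $W_1$ instead be the convex hull of the vectors $e_0\pm M(e_t-e_{t-1})$, where $e_t$ denotes a unit vector. This is the relative magnitudes restriction of Rambachan and Roth (2023), and \eqref{e:gen} then imposes Assumptions 3 and 4 of Fenaroli (2026) on each scale.

\section{Analytical illustrations}\label{s:ill}

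\subsection{Recovering the sign of the effect}
Let $\Y=\{0,1,2\}$ and $\I=\{-1,0\}$. The table lists $(\mu[0],\mu[1])$ for each measure $\mu$. Every observed law has full support.
\begin{center}
\begin{tabular}{cccc}
\toprule
$t$ & $P_t^0$ & $P_t^1$ & $\delta_t$\\
\midrule
$-1$ & $(0.2,\,0.1)$ & $(0.8,\,0.1)$ & $(-0.4,\,0.3)$\\
$0$ & $(0.7,\,0.3)$ & $(0.7,\,0.5)$ & $(0.2,\,0.1)$\\
$1$ & $(0.7,\,0.3)$ & $(0.9,\,0.6)$ & \\
\bottomrule
\end{tabular}
\end{center}
The DID estimands are $-0.1$ and $0.3$, so $\RD$ contains zero for every $c$. Adding BKCD's bounds for the two threshold indicators does not help, since $\tau=(-0.1,0.1)$ satisfies them and comes from a valid law $Q_1$.

Let $w$ be the weight on period $-1$, so that $\delta_w=(0.2-0.6w,\ 0.1+0.2w)$. No two distinct mixtures are ordered coordinatewise. For $c=0$, \eqref{e:sand} therefore forces $\tau=\delta_w$. The implied $Q_1$ is a law exactly when $\tau[0]\ge-0.1$, that is, when $w\le1/2$. Hence $\Theta(\Fup)=[0.1,\,0.3]$.

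The sign remains identified for every $c<1$. Suppose $\theta=\tau\iota\le0$, and let $w$ now be the lower weight in \eqref{e:sand}. The scale $\iota$ gives $0.3-0.4w\le\theta+c|\theta|\le0$, so $w\ge3/4$. The threshold $1$ then gives $\tau[1]\ge0.25/(1+c)>0.1$. Since $\tau[0]\ge-0.1$, we obtain $\theta=\tau[0]+\tau[1]>0$, a contradiction.

\subsection{Removing a common factor}
The bounds take a simple form when the two groups' outcomes do not overlap.

\begin{proposition}\label{p:factor}
Suppose $P_t^0$ is the law of $a_t+\varepsilon$ for $t\in\I\cup\{1\}$, with $\varepsilon$ bounded. Suppose all observed control outcomes are at most $y_0$ and all observed treated outcomes exceed $y_0$. Then
\[
\Theta(\Fup)\subseteq\Big[\min_{t:\,a_t\le a_1}\ell_t(m_1-m_t),\ \ \max_{t:\,a_t\ge a_1}u_t(m_1-m_t)\Big],
\]
where the interval is empty if either index set is empty or the endpoints are reversed. Equality holds if $c=0$ and the laws $P_t^1$, $t\in\I$, are translates of one another.
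\end{proposition}

Appendix~\ref{pf:factor} has the proof. Let $c=0$, and suppose the treated baseline means are $m_t=\varphi(a_t)+r_t$, with $\varphi$ unknown and nondecreasing and $|r_t|\le\bar r$. The sharp set lies within $\bar r$ of $m_1-\varphi(a_1)$, so its width is at most $2\bar r$ for every $K$. The width of $\RD$ is at least
\[
\max_t\{\varphi(a_t)-a_t\}-\min_t\{\varphi(a_t)-a_t\}-2\bar r .
\]
The ratio of the two widths can thus be made arbitrarily large. Suppose further that the treated group's untreated outcomes follow the same location model in period 1, and that the two groups' locations are i.i.d.\ over time with a joint density. Proposition~\ref{p:suff} then shows that Assumption~\ref{a:bss} holds on $\Fup$ with probability tending to one as $K$ grows.

The same design shows how the assumption can fail. If $a_1$ exceeds every earlier $a_t$, then $\Theta(\Fup)$ is empty, and the researcher must use a smaller family of scales.

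\section{Conclusion}

Bias set stability and bounded anticipation can be imposed on any convex cone of outcome scales and combined with any known closed support. We have described the resulting sharp set for the counterfactual distribution. It reproduces BKCD's interval in their model and can be far more informative otherwise. Reporting it for several nested families shows which conclusions need only the chosen scale and which rely on invariance across scales.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Athey, S., and G. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \textit{Econometrica} 74, 431--497.

Ban, K., D. K\'edagni, Z. Chen, and A. Denteh (2022). From pre-trends to bounds: Robust difference-in-differences. arXiv:2211.06710, revised version.

Barndorff-Nielsen, O., and M. Sobel (1966). On the distribution of the number of admissible points in a vector random sample. \textit{Theory of Probability and Its Applications} 11, 249--269.

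Fan, K., I. Glicksberg, and A. Hoffman (1957). Systems of inequalities involving convex functions. \textit{Proceedings of the American Mathematical Society} 8, 617--622.

Fenaroli, G. (2026). A joint analysis of sensitivity to anticipation and parallel trends violations. arXiv:2603.00868.

Garey, M., and D. Johnson (1979). \textit{Computers and Intractability}. Freeman.

Ghanem, D., D. K\'edagni, and I. Mourifi\'e (2023). Evaluating the impact of regulatory policies on social welfare in difference-in-difference settings. arXiv:2306.04494.

Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. \textit{Journal of Research of the National Bureau of Standards} 49, 263--265.

Manski, C., and J. Pepper (2000). Monotone instrumental variables: With an application to the returns to schooling. \textit{Econometrica} 68, 997--1010.

Manski, C., and J. Pepper (2018). How do right-to-carry laws affect crime rates? Coping with ambiguity using bounded-variation assumptions. \textit{Review of Economics and Statistics} 100, 232--244.

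Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \textit{Annals of Probability} 18, 1269--1283.

Poljak, S., and J. Rohn (1993). Checking robust nonsingularity is NP-hard. \textit{Mathematics of Control, Signals, and Systems} 6, 1--9.

Rambachan, A., and J. Roth (2023). A more credible approach to parallel trends. \textit{Review of Economic Studies} 90, 2555--2591.

Roth, J., and P. Sant'Anna (2023). When is parallel trends sensitive to functional form? \textit{Econometrica} 91, 737--747.
\par}

\appendix

\section{Proofs}\label{s:proofs}

\subsection{A proof of Lemma~\ref{l:w}}\label{pf:w}
We prove a general statement. Let $W$ be a nonempty compact convex subset of a Euclidean space, and let $b(f)$ be a vector of linear functionals of $f$.

\emph{If $\max_{w\in W}w\cdot b(f)\ge0$ for every $f\in\F$, then some $w\in W$ satisfies $w\cdot b(f)\ge0$ for every $f\in\F$.}

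Take $f_1,\dots,f_m\in\F$, and let $p$ range over probability vectors on $\{1,\dots,m\}$. The minimax theorem for bilinear functions on compact convex sets gives
\[
\max_{w\in W}\min_iw\cdot b(f_i)=\min_p\max_{w\in W}w\cdot b\Big(\sum_ip_if_i\Big)\ge0,
\]
because $\sum_ip_if_i\in\F$. The compact sets $\{w\in W:w\cdot b(f)\ge0\}$ therefore have the finite intersection property, and so they have a common point.

Now let $b_t(f)=(\delta_t+A_t-\tau)f$ and $W=\Delta$. By \eqref{e:id}, Assumption~\ref{a:bss} says that $\min_ww\cdot b(f)\le0\le\max_ww\cdot b(f)$ for every $f\in\F$. Applying the statement to $b$ and to $-b$ yields $w^+$ and $w^-$. The converse is immediate. \qed

\subsection{A proof of Proposition~\ref{p:pt}}\label{pf:pt}

\subsubsection*{Validity of the bounds}
By Lemma~\ref{l:w} and \eqref{e:fosd}, the assumptions are equivalent to $H\le Q_1[\cdot]\le G$ for some $H,G\in\mathcal H$. For $y\le z$ this gives
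\[
H(z)\le Q_1[z]\le Q_1[y]\le G(y).
\]
Hence the pair is ordered and $\overline H\le Q_1[\cdot]\le\underline G$.

\subsubsection*{Sharpness of the bounds}
Any laws $Q_t\in\Pc$, $t\in\I\cup\{1\}$, are compatible with the observed data. To see this, keep the joint law of the observed variables. On $\{D=0\}$, set $Y_t(0)=Y_t(1)=Y_t$. On $\{D=1\}$, set $Y_t(1)=Y_t$ and draw $Y_t(0)$ from $Q_t$, independently of everything else. We call this the \emph{completion}.

Take $Q_t=P_t^1$ for $t\in\I$. An ordered pair satisfies $H\le\overline H\le\underline G\le G$. Thus every $Q\in\Pc$ between its envelopes satisfies the assumptions and is attained by the completion.

The envelopes are nonincreasing. They are right-continuous because $H$ and $G$ are. They are constant on each open interval disjoint from $\Y$, again because $H$ and $G$ are. They lie between $H$ and $G$, each of which tends to $1$ at $-\infty$, tends to $0$ at $+\infty$, and differs from $\mathbf 1\{y<0\}$ by an integrable function. So both envelopes are survival functions of laws in $\Pc$.

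The weights that generate ordered pairs form a compact convex set. On that set, the two integrals in \eqref{e:env} are continuous by dominated convergence, so the extrema are attained. The inequalities $H\le Q[\cdot]\le G$ are jointly linear in $(H,Q,G)$. The identified set for $Q_1$ is therefore convex, and all intermediate values of the ATT are attained. \qed

\subsection{A proof of Lemma~\ref{l:k}}\label{pf:k}
We treat the condition $A_tf\in\{k\,\tau f:k\in J_t\}$ for general intervals $J_t=[\underline k_t,\bar k_t]$. The lemma is the case $J_t=[-c_t,c_t]$.

Suppose $\sigma\tau\succeq0$ for some sign $\sigma$. Multiplying by $\sigma$ shows that the condition is equivalent to $\underline k_t\sigma\tau\preceq\sigma A_t\preceq\bar k_t\sigma\tau$.

Otherwise $\tau$ takes both signs on $\F$. Take any $f,g\in\F$ with $\tau f>0>\tau g$. The scale $h=(-\tau g)f+(\tau f)g$ is in $\F$ and has $\tau h=0$. The condition forces $A_th=0$, that is,
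\[
\frac{A_tf}{\tau f}=\frac{A_tg}{\tau g}.
\]
Since this holds for every such pair, the ratio has one value $k_t\in J_t$ on all scales with $\tau f\ne0$. On scales with $\tau f=0$ we have $A_tf=0$. Thus $A_tf=k_t\,\tau f$ throughout $\F$. Conversely, this equality with $k_t\in J_t$ implies the condition. \qed

\subsection{A proof of Proposition~\ref{p:main}}\label{pf:main}

\subsubsection*{Validity of the bounds}
If the assumptions hold, Lemmas~\ref{l:w} and~\ref{l:k} supply the weights and one of (a) and (b).

\subsubsection*{Sharpness of the bounds}
Given laws that satisfy the constraints, apply the completion of Appendix~\ref{pf:pt}. It reproduces the data. It satisfies both assumptions by the converse parts of the two lemmas.

For $\Fup$, the order is pointwise by \eqref{e:fosd}. In case (b), $A_t=k_t\tau$ as measures. Thus $Q_t=P_t^1-k_t\tau$, which lies in $\Pc$ exactly when it is nonnegative. Substituting into \eqref{e:sand} and using $1-w^\pm\!\cdot k>0$ gives \eqref{e:cross}.

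\subsubsection*{Compactness}
Apply \eqref{e:each} and Assumption~\ref{a:ae} to threshold indicators. Every solution satisfies
\begin{equation}\label{e:dom}
|A_t[y]|\le|\tau[y]|\le\frac{\max_s|\delta_s[y]|}{1-c}.
\end{equation}
The right side is integrable and vanishes at $\pm\infty$. Hence $\Theta(\Fup)$ is bounded, and the laws in any sequence of solutions are tight.

Pass to a subsequence along which the case and the sign are fixed, the vectors $w^\pm$ and $k$ converge, and the laws converge weakly. The limit laws are supported on the closed set $\Y$. The constraints and \eqref{e:dom} pass to the limit outside a countable set of thresholds, and then hold everywhere by right-continuity. By \eqref{e:dom}, the limit laws have finite means and $\int\tau[y]\,dy$ converges. So the limit of the ATT values is in $\Theta(\Fup)$. \qed

\subsection{A proof of Proposition~\ref{p:support}}\label{pf:support}
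The means of laws in $\Pc$ fill $[\underline y,\bar y]\cap\mathbb R$. By \eqref{e:id} and the completion, $\theta\in\Theta(\F_1)$ if and only if $\theta\in[m_1-\bar y,m_1-\underline y]$ and there are numbers
\[
x_t\in B_t=\big[\max\{-c_t|\theta|,\,m_t-\bar y\},\ \min\{c_t|\theta|,\,m_t-\underline y\}\big]
\]
with $\min_t(d_t+x_t)\le\theta\le\max_t(d_t+x_t)$. Each $B_t$ contains zero.

\subsubsection*{Validity of the bounds}
Such numbers can exist only if $\theta-d_t\le\max B_t$ for some $t$ and $\theta-d_t\ge\min B_t$ for some $t$. The first inequality is equivalent to $\theta\le\min\{u_t(d_t),d_t+m_t-\underline y\}$. The second is equivalent to $\theta\ge\max\{\ell_t(d_t),d_t+m_t-\bar y\}$.

\subsubsection*{Sharpness of the bounds}
We use BKCD's truncation device. Let $x_t$ be the point of $B_t$ nearest to $\theta-d_t$. At a baseline satisfying the first inequality, $d_t+x_t\ge\theta$. At one satisfying the second, $d_t+x_t\le\theta$. \qed

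\subsection{A proof of Proposition~\ref{p:compare}}\label{pf:compare}
(i) The inclusions follow from \eqref{e:each} and $\iota\in\Fup$. Condition \eqref{e:each} says that $\tau f$ lies between the smallest and the largest of the $2K$ numbers $\delta_tf/(1\pm c_t)$. This is Assumption~\ref{a:bss} without anticipation, for the list of measures $\delta_t/(1\pm c_t)$. The envelope argument in Appendix~\ref{pf:pt} applies to any finite list of signed measures on $\Y$ with mass zero and finite first absolute moment. It gives the stated formula. At $c=0$ the formula is that of Proposition~\ref{p:pt}.

(ii) Suppose both measures are nonnegative. Take
\[
Q_1=P_1^1-\tau^*,\qquad Q_s=P_s^1-k^*\tau^*,\qquad Q_t=P_t^1\quad(t\in\I\setminus\{s\}),
\]
and put all weight on $s$. Then (b) holds and $\delta_s+A_s=\tau^*$. Proposition~\ref{p:main} gives $\theta^*\in\Theta(\Fup)$.

For the converse, we may assume that $\theta^*$ is the upper endpoint, by replacing $Y$ with $-Y$ if necessary. Then $k^*\theta^*=c_s|\theta^*|$. Also $d_t+c_t|\theta^*|\le\theta^*$ for all $t$, with equality only at $s$. Consider a solution with $\tau\iota=\theta^*$. Evaluating \eqref{e:sand} at $\iota$ gives
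\[
\theta^*\le\sum_tw_t^+(d_t+A_t\iota)\le\sum_tw_t^+(d_t+c_t|\theta^*|)\le\theta^*.
\]
So $w_s^+=1$ and $A_s\iota=k^*\theta^*$. The measure $\delta_s+A_s-\tau$ has a nonnegative survival function and mean zero. It therefore vanishes.

In case (b), $k_s\theta^*=k^*\theta^*$ and $\theta^*\ne0$, so $A_s=k^*\tau$. In case (a), $\sigma$ is the sign of $\theta^*$, so $c_s\sigma=k^*$. Then $k^*\tau-A_s$ has a nonnegative survival function and mean zero, and again $A_s=k^*\tau$. In both cases $\tau=\delta_s+k^*\tau$, so $\tau=\tau^*$. The two measures in the statement are then $Q_1$ and $Q_s$, which are nonnegative. The last claim follows from compactness. \qed

\subsection{A proof of Proposition~\ref{p:hard}}\label{pf:hard}
An instance of \textsc{Set Splitting} is a set $V$ of size $N$ and a nonempty family $\mathcal E$ of nonempty subsets of $V$. It asks whether $V$ can be partitioned into two parts that both meet every $E\in\mathcal E$. This problem is NP-complete (Garey and Johnson, 1979, problem SP4).

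\subsubsection*{Step 1: The data}
Label $K=N+2$ baselines by the elements of $V\cup\{p,q\}$. Let $\mathbf 1$ be the vector of ones and $\mathbf 1_E$ the indicator vector of $E$. Put
\[
z=2(\mathbf 1_{\{p\}}-\mathbf 1_{\{q\}}),\qquad b_E=\Big(1+\frac1{2N}\Big)\mathbf 1-\mathbf 1_E .
\]
List the $m=2|\mathcal E|+3$ vectors
\[
z,\qquad 2\cdot\mathbf 1-z,\qquad -2\cdot\mathbf 1-z,\qquad \pm b_E\ \ (E\in\mathcal E)
\]
as $b(0),\dots,b(m-1)$. All their entries lie in $[-4,4]$.

Let $\Y=\{0,\dots,2m-1\}$ and $\kappa=1/(12m)$. Every observed law gives mass $12\kappa$ to each pair $\{2j,2j+1\}$. The mass at the odd point $2j+1$ is
\[
\kappa\ \text{ under }P_1^1,\qquad 0\ \text{ under }P_1^0,\qquad 6\kappa\ \text{ under }P_t^0,\qquad 6\kappa-\kappa c_tb_t(j)\ \text{ under }P_t^1 .
\]
For fixed rational $c$, these data can be written down in polynomial time. They give
\[
\delta_t[2j+1]=0,\qquad \delta_t[2j]=\kappa\{1+c_tb_t(j)\}.
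\]
If $Q_1$ satisfies \eqref{e:each}, then $\tau[2j+1]=0$, and so $\tau[2j]=\kappa-Q_1(\{2j+1\})\le\kappa$. Thus $\tau\iota\le1/12$. Equality holds only for the measure $\tau^\circ$ with $\tau^\circ[2j]=\kappa$ and $\tau^\circ[2j+1]=0$ for all $j$. It corresponds to the uniform law $Q_1$ on the even points.

For $w\in\Delta$, define $\omega\in\Delta$ by $\omega_t=w_tc_t/\sum_sw_sc_s$. This is a bijection of $\Delta$.

\subsubsection*{Step 2: Attaining $1/12$ yields a splitting}
Suppose $1/12\in\Theta(\Fup)$. Assumption~\ref{a:ae} gives $A_t[2j]=\kappa c_tx_t(j)$ with $|x_t(j)|\le1$. Then \eqref{e:sand} reads
\begin{equation}\label{e:rows}
\omega^-\!\cdot\{b(j)+x(j)\}\le0\le\omega^+\!\cdot\{b(j)+x(j)\}\qquad\text{for all }j.
\end{equation}
This implies
\begin{equation}\label{e:weak}
\omega^-\!\cdot b(j)\le1,\qquad\omega^+\!\cdot b(j)\ge-1\qquad\text{for all }j.
\end{equation}
Applying \eqref{e:weak} to $\pm2\cdot\mathbf 1-z$ gives $\omega^-\!\cdot z\ge1$ and $\omega^+\!\cdot z\le-1$. For $b(0)=z$, \eqref{e:rows} then gives $\omega^-\!\cdot x(0)\le-1$ and $\omega^+\!\cdot x(0)\ge1$. So $x(0)$ equals $-1$ on the support of $\omega^-$ and $1$ on the support of $\omega^+$. The two supports are disjoint.

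Applying \eqref{e:weak} to $\pm b_E$ gives $\omega^\pm\!\cdot\mathbf 1_E\ge1/(2N)$. Each $E$ thus meets both supports. The elements of $V$ in the support of $\omega^-$, and the remaining elements, form a splitting.

\subsubsection*{Step 3: A splitting attains $1/12$}
Let $V^-,V^+\subseteq V$ each meet every $E$. Let $\omega^-$ put mass $1/2$ on $p$ and spread the rest uniformly over $V^-$. Define $\omega^+$ in the same way from $q$ and $V^+$. Then
\[
\omega^-\!\cdot z=1,\qquad \omega^+\!\cdot z=-1,\qquad 0\le\omega^\pm\!\cdot b_E\le1,
\]
so \eqref{e:weak} holds.

If $V^-$ and $V^+$ partition $V$, set $x_t=-1$ on $V^-\cup\{p\}$ and $x_t=1$ on $V^+\cup\{q\}$. Take $A_t=c_tx_t\tau^\circ$. Then (b) holds, and \eqref{e:weak} becomes \eqref{e:rows}. The odd masses of $P_t^1-A_t$ lie in $[\kappa,11\kappa]$ and each pair still has mass $12\kappa$, so this measure is a law. Hence $1/12\in\Theta(\Fup)$.

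\subsubsection*{Step 4: The outer set and nonemptiness}
In any instance, the choice $V^-=V^+=V$ gives weights that satisfy \eqref{e:weak}. Equivalently,
\[
\sum_tw_t^-(\delta_t-c_t\tau^\circ)\preceq\tau^\circ\preceq\sum_tw_t^+(\delta_t+c_t\tau^\circ).
\]
Since $\tau^\circ\succeq0$, this implies \eqref{e:each}. So $\max\OUT=1/12$.

Next use this $w^-$ on both sides of \eqref{e:sand}. Take $k_t=-c_t$ and $\tau=\delta_{w^-}/(1+\bar c)$, where $\bar c=\sum_tw_t^-c_t\in(0,1)$. Then \eqref{e:sand} holds with equality, and
\[
\tau[2j]=\kappa\,\frac{1+\bar c\,\omega^-\!\cdot b(j)}{1+\bar c}\in[-\tfrac32\kappa,\ \kappa].
\]
The odd masses of $P_1^1-\tau$ and $P_t^1+c_t\tau$ therefore lie in $[0,12\kappa]$, and these measures are laws. So $\Theta(\Fup)$ is nonempty.

By compactness, $\max\Theta(\Fup)$ exists. It equals $1/12$ if a splitting exists and is smaller otherwise. This proves (ii). For (i), take $N=1$ and $\mathcal E=\{V\}$. There is no splitting, $K=3$ and $|\Y|=10$. \qed

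\subsection{A proof of Proposition~\ref{p:inf}}\label{pf:inf}
Let $\epsilon=\max_{t,d}\sup_y|(\widehat P_t^d-P_t^d)[y]|$, with $t$ ranging over $\I\cup\{1\}$. Massart (1990) shows that an empirical distribution function based on $n$ independent draws has uniform error above $\eta$ with probability at most $2\exp(-2n\eta^2)$. A union bound gives $\mathbb P(\epsilon>\eta)\le\alpha$.

(i) Suppose $\epsilon\le\eta$, and take any solution of the constraints in Proposition~\ref{p:main}. Round $w^\pm$ down to $v^\pm\in\mathcal V$. In case (b), round $k$ toward zero to a point of $\mathcal K$. We have $|\tau[y]|\le1$, and so $|A_t[y]|\le c_t$. Therefore
\begin{equation}\label{e:round}
\Big|\sum_t(w_t^\pm-v_t^\pm)A_t[y]\Big|\le\sum_t\eta\sqrt{c_t}=\rho\eta .
\end{equation}
Also $|(\hat\delta_t-\delta_t)[y]|\le4\eta$. With $\widetilde P_t=P_t^1$, all inequalities in \eqref{e:lp} thus hold at every real $y$.

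It remains to move the laws to $\mathcal Z$. On each interval $[z,z')$ between consecutive points of $\mathcal Z$, replace the survival functions of $\widetilde P_t$ and $Q_t$ by their averages over that interval. The results are survival functions of laws on $\mathcal Z$, with unchanged means. The empirical survival functions are constant on the interval and the constraints are convex, so the constraints are preserved. Hence $\tau\iota\in\widehat C$.

(ii) If $c=0$, then $\widetilde A_t=0$ and all labels give the same constraints. Let $c>0$. The coordinate $v_t$ has $1+\lfloor\sqrt{c_t}/\eta\rfloor\le2/\eta$ possible values, and only one if $|t|+1>2L$. The coordinate $k_t$ has $1+2\lfloor c_t/\eta\rfloor\le3/\eta$ possible values, and only one if $|t|+1>L$. The number of polytopes is at most
\[
(2/\eta)^{4L}\{2+(3/\eta)^L\}\le3(3/\eta)^{5L}.
\]

(iii) Consider any sequence of data sets with $\eta+\epsilon\to0$, and a solution of \eqref{e:lp} for each. Since $\Y$ is compact, we can pass to a subsequence along which the laws converge weakly and the weights converge. We can also arrange that the label is either a fixed sign or a convergent vector $k$.

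The laws $\widetilde P_t$ converge to $P_t^1$. All functions in \eqref{e:lp} are step functions with jumps in $\mathcal Z$, so the inequalities hold at every real $y$. As in \eqref{e:round}, replacing $v^\pm$ by $w^\pm$ costs at most $\rho\eta$. In the limit, \eqref{e:sand} and either (a) or (b) hold at all continuity points, and hence everywhere. (If $c=0$, case (b) holds with $k=0$.) The means converge as well. By Proposition~\ref{p:main}, the limit of $\tilde\tau\iota$ lies in $\Theta(\Fup)$.

It follows, by contradiction, that for each $\gamma>0$ the asserted inclusion holds whenever $\eta+\epsilon$ is small enough. Finally, $\eta+\epsilon\to0$ in probability.

(iv) Here the population constraints on $(Q_1,w^-,w^+)$ form a finite feasible linear system. Any solution of \eqref{e:lp} violates its inequalities by at most $5(\eta+\epsilon)$. By Hoffman (1952), the distance to the solution set of such a system is at most a constant, depending on the system, times the largest violation. Also $|(\widetilde P_1-P_1^1)\iota|\le(\bar y-\underline y)(\eta+\epsilon)$. The claim follows from $\eta+\epsilon=O_P(n^{-1/2})$. \qed

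\subsection{A proof of Proposition~\ref{p:ext}}\label{pf:ext}
For each $s$, put $b_t(f)=SB_s(f)-SB_t(f)=(\delta_{s,t}+A_t-\tau_s)f$. The weights in $W_s$ sum to one and $W_s$ is convex. So the first part of \eqref{e:gen} says that
\[
\min_{w\in W_s}w\cdot b(f)\le0\le\max_{w\in W_s}w\cdot b(f)\qquad\text{for all }f\in\F.
\]
By Appendix~\ref{pf:w}, this is equivalent to the existence of $w_s^\pm$. By Appendix~\ref{pf:k}, the second part of \eqref{e:gen} is equivalent to (a$'$) or (b$'$).

The completion of Appendix~\ref{pf:pt} attains any such laws. Potential outcomes under other unobserved adoption dates are unrestricted, and we set them equal to the observed outcome. Different cohorts are disjoint events, and each cohort's constraints involve only its own unobserved laws. The completions can therefore be chosen separately. \qed

\subsection{A proof of Proposition~\ref{p:factor}}\label{pf:factor}

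\subsubsection*{Validity of the bounds}
Separation gives $\delta_t[y]=(P_t^0-P_1^0)[y]$ for $y\le y_0$, and $\delta_t[y]=(P_1^1-P_t^1)[y]$ for $y\ge y_0$. In particular, $\delta_t[y_0]=0$. By \eqref{e:dom}, $\tau[y_0]=0$, so $Q_1[y_0]=1$. Hence $\tau[y]=A_t[y]=0$ for all $y\le y_0$.

On that half-line, \eqref{e:sand} becomes
\[
\sum_tw_t^-P_t^0[y]\le P_1^0[y]\le\sum_tw_t^+P_t^0[y].
\]
These inequalities also hold for $y>y_0$, where all terms vanish. Evaluating the first at the right endpoint of the support of $P_1^0$ shows that $a_t\le a_1$ whenever $w_t^->0$. Evaluating the second at all points below the left endpoint shows that $a_t\ge a_1$ whenever $w_t^+>0$.

Now integrate \eqref{e:sand} over $y\ge y_0$. With $\theta=\tau\iota$, we obtain
\[
\sum_tw_t^-(m_1-m_t-c_t|\theta|)\le\theta\le\sum_tw_t^+(m_1-m_t+c_t|\theta|).
\]
So $\theta\ge\ell_t(m_1-m_t)$ for some $t$ with $a_t\le a_1$, and $\theta\le u_t(m_1-m_t)$ for some $t$ with $a_t\ge a_1$.

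\subsubsection*{Sharpness of the bounds}
Let $c=0$ and suppose the interval is nonempty. Let $t^-$ and $t^+$ attain its lower and upper endpoints. Then $m_{t^+}\le m_{t^-}$. Since the laws are translates, $P_{t^+}^1[\cdot]\le P_{t^-}^1[\cdot]$.

Take for $Q_1$ any mixture of these two laws. The inequalities $\delta_{t^-}[y]\le\tau[y]\le\delta_{t^+}[y]$ hold for $y\ge y_0$ by this ordering. They hold for $y<y_0$ because $a_{t^-}\le a_1\le a_{t^+}$. So $Q_1\in\Qc(\Fup)$, and these mixtures trace out the interval. \qed

\section{A sufficient condition for bias set stability on all increasing scales}\label{s:suff}

Suppose that $Y_t(0)=\psi_d(\xi_{d,t},U_t)$ on $\{D=d\}$. The function $\psi_d$ is nondecreasing in its first argument, and the law of $U_t$ given $D=d$ is the same in every period. The real numbers $\xi_{d,t}$ are group-level shocks, held fixed when population laws are formed.

\begin{proposition}\label{p:suff}
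Assumption~\ref{a:bss} holds on $\Fup$ if there are $t',t''\in\I$ with
\[
\xi_{1,t'}\le\xi_{1,1}\le\xi_{1,t''}\qquad\text{and}\qquad\xi_{0,t'}\ge\xi_{0,1}\ge\xi_{0,t''}.
\]
If the pairs $(\xi_{0,t},\xi_{1,t})$ are drawn i.i.d.\ from a law with a Lebesgue density, the probability that this condition fails tends to zero as $K\to\infty$. If the two coordinates are also independent, that probability is at most $2\{1+\log(K+1)\}/(K+1)$.
\end{proposition}

\begin{proof}
For $f\in\Fup$, the bias $SB_t(f)$ is a fixed function of $(\xi_{0,t},\xi_{1,t})$. It is nonincreasing in the first coordinate and nondecreasing in the second. Thus $SB_{t'}(f)\le SB_1(f)\le SB_{t''}(f)$.

Given the period-1 pair $x$, a baseline can serve as $t'$ with probability $\pi(x)$, the mass of a quadrant with corner $x$. This mass is positive at every Lebesgue point where the density is positive, and hence almost surely. By bounded convergence, $\mathbb E\{1-\pi(x)\}^K\to0$. With independent coordinates, this expectation is
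\[
\int_0^1\!\!\int_0^1(1-uv)^K\,du\,dv=\frac1{K+1}\sum_{j=1}^{K+1}\frac1j\le\frac{1+\log(K+1)}{K+1},
\]
a classical calculation (Barndorff-Nielsen and Sobel, 1966). The same argument applies to $t''$.
\end{proof}

On a single scale, i.i.d.\ biases without ties violate bias set stability with probability $2/(K+1)$. With independent shocks, requiring it on every increasing scale therefore raises the failure probability by at most the factor $1+\log(K+1)$.

\end{document}
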